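\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\cJ{\mathcal{J}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title[Bayesian inference for smooth dynamics]{Bayesian inference for smooth dynamics: consistency at SRB measures and a variational principle for the Jeffreys prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

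\begin{abstract}
We study Bayesian inference from one noisy trajectory for families of $C^2$ maps of a compact region. Suppose that the parameter is finite dimensional and that the observation densities satisfy a Lipschitz condition. We prove that the ordinary posterior, with uniform priors on the parameter and the initial state, is consistent up to identifiability at every parameter, provided that the initial state is an interior point that is either typical for a measure satisfying Pesin's entropy formula or Lebesgue typical among the Lyapunov regular points. No hyperbolicity, mixing or statistical stability is assumed. This covers Lebesgue almost every initial state of every volume preserving map and of every logistic map, and an example shows that some condition on the initial state is needed. At hyperbolic SRB measures of diffeomorphisms, any fully supported prior on a compact parameter space may be used. For $C^\infty$ families on a trapping region, with a finite dimensional parameter and the Jeffreys prior on the initial state, we prove that Gibbs posteriors satisfy a variational principle over joinings for arbitrary ergodic observations. McGoff, Mukherjee and Nobel obtained such a principle for shifts of finite type. As a consequence, an explicit mixture of tilted Jeffreys priors is consistent at every ergodic measure of such a family.
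\end{abstract}

\maketitle

\section{Introduction}

This paper concerns Bayesian inference for a smooth deterministic dynamical system from a single noisy trajectory. McGoff, Mukherjee and Nobel \cite{MMN} connected this problem with the thermodynamic formalism. They proved that Gibbs posteriors concentrate on the solutions of a variational problem over joinings, and they deduced posterior consistency. Their models are Gibbs measures on a fixed mixing shift of finite type, which restricts the smooth applications to uniformly hyperbolic systems.

The standard examples of chaotic dynamics, such as the logistic, H\'enon, Lorenz and Chirikov families, are not of this kind. In several of them an arbitrarily small change of the parameter can replace a chaotic attractor by a periodic one, and for most parameters the dynamics may not be understood at all. We show that Bayesian inference can be analyzed in such families nonetheless. The Gibbs property is replaced by an estimate for the volume of the set of orbits that follow a given one. This estimate holds at almost every point for every invariant measure.

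\subsection{Observed system}

We consider two kinds of data. In the properly specified setting the data are noisy measurements of one orbit of one of the models, as described in Section \ref{Sect:Inference}. In the general setting they have the form $y,Ty,\dots,T^{n-1}y$. Here $T$ is an invertible Borel map of a Polish space $\cY$, and $y$ is drawn from an ergodic invariant probability measure $\nu$. No relation between $(\cY,T,\nu)$ and the models is assumed.

\subsection{Model families}

Let $M$ be a Riemannian manifold of dimension $m$, and let $\cX\subset M$ be a compact set with non-empty interior. We write $\vol$ or $dx$ for Riemannian volume, normalized so that $\vol(\cX)=1$. The parameter space is a compact metric space $(\Theta,d_\Theta)$.

\begin{definition}
A \emph{regular family} is a collection $\{S_\theta:\theta\in\Theta\}$ of maps from a compact neighborhood of $\cX$ into $M$ such that $S_\theta(\cX)\subset\cX$, the maps are bounded in $C^2$, and $\theta\mapsto S_\theta$ is Lipschitz for the $C^1$ distance. It is a \emph{smooth family} if in addition the maps are bounded in $C^k$ for each $k$ and $S_\theta(\cX)\subset\Int\cX$.
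\end{definition}

A regular family is fixed throughout. Let $\cU=\Theta\times\cX$, with metric $d=(d_\Theta^2+d_M^2)^{1/2}$, and let $R(\theta,x)=(\theta,S_\theta x)$. For $u=(\theta,x)$ define
\begin{equation}\label{Eqn:J}
J_n(u)=\det\Bigl(\sum_{k=0}^{n-1}(D_xS_\theta^k)^*\,D_xS_\theta^k\Bigr)^{1/2}\ \geq\ 1 .
\end{equation}
If $M$ is a submanifold of Euclidean space and the state is observed in standard Gaussian noise, then the matrix in (\ref{Eqn:J}) is the Fisher information for $x$. Thus $J_n\,dx$ is the unnormalized Jeffreys prior on the initial state.

\begin{definition}
For $n\geq2$ let
\[
K_n(u)=\max\Bigl\{1,\ \max_{0<j<n}\frac{J_j(u)\,J_{n-j}(R^ju)}{J_n(u)}\Bigr\}.
\]
The point $u$ is \emph{tempered} if $n^{-1}\log K_n(u)\to0$.
\end{definition}

This is a weak condition. By Lemma \ref{Lemma:Tempered}, every Lyapunov regular point is tempered, and so is almost every point for every invariant measure.

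For an ergodic $S_\theta$-invariant probability measure $\mu$, let $h(\mu)$ be its entropy and $\Lambda(\mu)$ the sum of its positive Lyapunov exponents. We call $\mu$ an \emph{SRB measure} if it satisfies Pesin's formula $h(\mu)=\Lambda(\mu)$. For diffeomorphisms this agrees with the usual definition \cite{LS,LY}, except that measures without positive exponents are included. Zero exponents and critical points are allowed.

\subsection{Inference}\label{Sect:Inference}

Let $\pi_0$ be a prior on $\Theta$, and let $P_0=\pi_0\otimes\vol$. We call $\pi_0$ \emph{thick} if there are $c,\kappa>0$ such that every ball of radius $s\leq1$ has mass at least $cs^\kappa$. The uniform distribution on a box in Euclidean space is thick.

In the properly specified setting we are given positive, jointly measurable probability densities $\varphi(\cdot\mid u)$, $u\in\cU$, with respect to a $\sigma$-finite measure $dy$ on a Polish space $\cO$. We always assume that for some measurable function $b$,
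\begin{equation}\label{Eqn:Emission}
\Bigl|\log\frac{\varphi(y\mid u)}{\varphi(y\mid u')}\Bigr|\leq b(y)\,d(u,u'),
\qquad \sup_u\int b(y)^4\varphi(y\mid u)\,dy<\infty .
\end{equation}
For example, one may observe any Lipschitz function of $(\theta,x)$ in Gaussian noise whose variance is a positive Lipschitz function of $\theta$.

Let $\P_u$ be the law under which $Y_0,Y_1,\dots$ are independent and $Y_k$ has density $\varphi(\cdot\mid R^ku)$. Let $p_n(\cdot\mid u)$ be the density of $Y_0^{n-1}$ under $\P_u$. The Bayesian posterior for a prior $Q_n$ on $\cU$ is the probability measure
\[
\Pi_n(du)\ \propto\ p_n(Y_0^{n-1}\mid u)\,Q_n(du).
\]
The \emph{ordinary posterior} is the one with $Q_n=P_0$ for all $n$.

For an $S_\theta$-invariant measure $\mu$ put $\P_{\theta,\mu}=\int\P_{(\theta,x)}\,d\mu(x)$. The \emph{identifiability class} $[u^*]$ of $u^*=(\theta^*,x^*)$ is the set of $\theta$ such that $\P_{\theta,\mu'}=\P_{\theta^*,\mu}$ for some $S_\theta$-invariant measure $\mu'$ and some limit point $\mu$ of the empirical measures of the orbit of $x^*$. When $x^*$ is typical for an ergodic measure, this set consists of the parameters that can generate the observed stationary process.

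\begin{definition}
The posterior is \emph{consistent at} $u^*$ if, $\P_{u^*}$-almost surely, every open set $U\supset[u^*]$ satisfies
\[
\limsup_n\frac1n\log\Pi_n\bigl((\Theta\setminus U)\times\cX\bigr)<0 .
\]
\end{definition}

In the general setting the likelihood is replaced by a loss, as in \cite{BHW,MMN}. A \emph{loss} is a measurable function $\ell:\cU\times\cY\to\R$ that is continuous in $u$ and satisfies $\int\sup_u|\ell(u,y)|\,d\nu(y)<\infty$. Write $\ell_n(u,y)=\sum_{k<n}\ell(R^ku,T^ky)$. For Borel sets $E\subset\Theta$ let
\[
Z_n(E,y)=\int_{E\times\cX}e^{-\ell_n(u,y)}J_n(u)\,dP_0(u),
\qquad
\pi_n(E\mid y)=\frac{Z_n(E,y)}{Z_n(\Theta,y)} .
\]
Thus $\pi_n$ is the Gibbs posterior on $\Theta$ for the prior proportional to $J_n\,dP_0$.

\subsection{Main results}

The first result concerns the ordinary posterior. It makes no assumption on the dynamics of $S_\theta$ for $\theta\neq\theta^*$, and there are no exceptional values of $\theta^*$.

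\begin{theorem}\label{Thm:Ordinary}
Consider a regular family, a thick prior $\pi_0$, and densities satisfying (\ref{Eqn:Emission}). For every $\theta^*\in\Theta$, the ordinary posterior is consistent at $(\theta^*,x)$
\begin{enumerate}
\item[(a)] for $\vol$-almost every $x\in\Int\cX$ such that $(\theta^*,x)$ is tempered;
\item[(b)] for $\mu$-almost every $x$, whenever $\mu$ is an SRB measure of $S_{\theta^*}$ with $\mu(\Int\cX)=1$.
\end{enumerate}
\end{theorem}

Thickness confines Theorem \ref{Thm:Ordinary} to finite dimensional parameters. For diffeomorphisms it can be dropped when there is no zero exponent. One may then take for $\Theta$ any $C^2$-compact set of maps preserving $\cX$.

\begin{theorem}\label{Thm:AnyPrior}
Consider a regular family, any prior $\pi_0$ whose support contains $\theta^*$, and densities satisfying (\ref{Eqn:Emission}). Suppose that $S_{\theta^*}$ is a diffeomorphism onto its image. Let $\mu$ be an SRB measure of $S_{\theta^*}$ with support in $\Int\cX$ and no zero Lyapunov exponent. Then the ordinary posterior is consistent at $(\theta^*,x)$ for $\mu$-almost every $x$.
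\end{theorem}

We next allow arbitrary ergodic observations. Let $\cJ(S_\theta:\nu)$ be the set of joinings of $\nu$ with invariant measures of $S_\theta$, and let $h^\nu$ denote fiber entropy; see Section \ref{Sect:Joinings}. Define the rate function
\[
V(\theta)=\inf\Bigl\{\int\ell(\theta,x,y)\,d\lambda(x,y)-h^\nu(\lambda):\lambda\in\cJ(S_\theta:\nu)\Bigr\}.
\]

\begin{theorem}\label{Thm:Variational}
Consider a smooth family, a thick prior $\pi_0$, and a loss $\ell$. Then $V$ is lower semicontinuous, and for $\nu$-almost every $y$,
\[
\lim_n-\frac1n\log Z_n(\Theta,y)=\min_{\theta\in\Theta}V(\theta).
\]
If $U$ is an open neighborhood of $\Theta_{\min}=\argmin V$, then for $\nu$-almost every $y$ the mass $\pi_n(\Theta\setminus U\mid y)$ tends to zero exponentially fast.
\end{theorem}

The rate function rewards entropy, so $\Theta_{\min}$ need not be the identifiability class, even when $\ell$ is a negative log-likelihood. Mixing over potentials removes this preference. Fix a dense sequence $f_1,f_2,\dots$ in $C(\cU)$ and let
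\begin{equation}\label{Eqn:Mixture}
dQ_n(u)=\sum_{i\geq1}\frac{2^{-i}}{W_{n,i}}\exp\Bigl(\sum_{k<n}f_i(R^ku)\Bigr)J_n(u)\,dP_0(u),
\end{equation}
where $W_{n,i}$ is chosen so that the $i$th term has mass $2^{-i}$. Like the Jeffreys prior itself, $Q_n$ depends on the sample size. It does not depend on the data or on the observation densities.

\begin{theorem}\label{Thm:Universal}
Consider a smooth family, a thick prior $\pi_0$, and densities satisfying (\ref{Eqn:Emission}). For every $\theta^*$ and every ergodic $S_{\theta^*}$-invariant measure $\mu$, the posterior for the priors (\ref{Eqn:Mixture}) is consistent at $(\theta^*,x)$ for $\mu$-almost every $x$.
\end{theorem}

\begin{remark}[The conditions on the initial state]
Proposition \ref{Prop:Counter} gives a smooth family in which the ordinary posterior is inconsistent for an interval of initial states, and also at a physical measure. Hence temperedness cannot be omitted from Theorem \ref{Thm:Ordinary}(a), and ``SRB'' cannot be replaced by ``physical'' in (b).
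\end{remark}

\begin{remark}[Basins]
If $\sum_kd(R^ku,R^ku')<\infty$, then $[u]=[u']$. Moreover, $\P_u$ and $\P_{u'}$ are equivalent, by (\ref{Eqn:Emission}) and Kakutani's theorem. Consistency therefore extends along stable manifolds. In the setting of Theorem \ref{Thm:AnyPrior} this yields a set of initial states of positive volume \cite{PS}.
\end{remark}

\begin{remark}[Potentials]
Suppose that $f_\theta(x)$ is continuous on $\cU$ and that its pressure $\cP(f_\theta)$ under $S_\theta$ is continuous in $\theta$. Tilting the Jeffreys prior by the Birkhoff sums of $f_\theta-\cP(f_\theta)$ amounts to changing the loss. The rate function becomes the infimum of
\[
\int\ell\,d\lambda+\cP(f_\theta)-h^\nu(\lambda)-\int f_\theta\,d\lambda ,
\]
which is exactly the expression found in \cite{MMN} for Gibbs measures.
\end{remark}

\section{Applications}\label{Sect:Applications}

In this section $\pi_0$ is thick and $Y_k=\phi(S_\theta^kx)+\sigma\xi_k$. Here $\phi$ is a Lipschitz injection of $\cX$ into a Euclidean space, the $\xi_k$ are independent standard Gaussian vectors, and $\sigma>0$ is known but arbitrary. The law of the observations then determines the joint law of two consecutive states. Consequently,
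\begin{equation}\label{Eqn:Class}
[u^*]=\bigcup_\mu\,\{\theta:S_\theta=S_{\theta^*}\text{ on the support of }\mu\},
\end{equation}
where $\mu$ ranges over the limit points of the empirical measures of $x^*$. Suppose that $x^*$ is generic for $\mu$ and lies in its support. Then $\P_{(\theta,x^*)}=\P_{u^*}$ for all $\theta\in[u^*]$, so no procedure can separate these parameters.

\subsection{Conservative systems and attractors}

\begin{corollary}
Suppose that $\cX=M$ is a closed manifold and that $S_{\theta^*}$ preserves a probability measure equivalent to volume. Then the ordinary posterior is consistent at $(\theta^*,x)$ for $\vol$-almost every $x$.
\end{corollary}

This follows from Theorem \ref{Thm:Ordinary}(a) and Lemma \ref{Lemma:Tempered}. For example, consider the Chirikov standard family on the two-torus,
\[
S_\theta(q,w)=(q+w',w'),\qquad w'=w+\theta\sin2\pi q,
\]
with $\theta$ in a compact interval. Two consecutive angles $q_0,q_1$ are independent and uniform, so $\sin2\pi q_1/\sin2\pi q_0$ is almost surely irrational. Almost every point is generic for a measure whose support contains it, and so (\ref{Eqn:Class}) gives $[u^*]=\{\theta^*\}$. Thus the posterior converges to the true coupling constant, whatever its value, for almost every initial state.

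Theorem \ref{Thm:Ordinary}(b) applies, on a trapping region, to the H\'enon family at the parameters treated in \cite{BY}. It also applies to the time-one maps of the Lorenz equations at the classical parameters \cite{APPV,Tucker}. In neither case does the prior have to be restricted to parameters that have a chaotic attractor.

\subsection{The logistic family}

Let $\cX=[0,1]$, $\Theta=[0,4]$ and $S_\theta(x)=\theta x(1-x)$. Bayesian inference for this family goes back to Berliner \cite{Berliner}.

\begin{corollary}\label{Cor:Logistic}
For every $\theta^*\in(1,4]$ and Lebesgue almost every $x$, almost surely the ordinary posterior probability of $\{|\theta-\theta^*|\geq\epsilon\}$ tends to zero exponentially fast for each $\epsilon>0$.
\end{corollary}

This includes the parameters of Hofbauer and Keller \cite{HK}, for which the empirical measures of typical orbits do not converge. The values $\theta^*\leq1$ are left out because all their orbits tend to $0$. The proof is given in Section \ref{Sect:Logistic}.

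\section{Joinings and fiber entropy}\label{Sect:Joinings}

Let $\cJ(R:\nu)$ be the set of $(R\times T)$-invariant probability measures on $\cU\times\cY$ with second marginal $\nu$. We identify $\cJ(S_\theta:\nu)$ with the set of those carried by $\{\theta\}\times\cX\times\cY$. Every ergodic joining is of this form for some $\theta$.

Write $\lambda=\int\lambda_y\otimes\delta_y\,d\nu(y)$ for the disintegration of $\lambda$. For a finite Borel partition $\alpha$ of $\cU$, let $\alpha_n=\bigvee_{k<n}R^{-k}\alpha$, and let $\alpha_n(u)$ be the cell containing $u$. Define
\[
h^\nu(\lambda,\alpha)=\inf_n\frac1n\int H(\lambda_y,\alpha_n)\,d\nu(y),
\qquad h^\nu(\lambda)=\sup_\alpha h^\nu(\lambda,\alpha),
\]
where $H$ is Shannon entropy. The supremum may be taken over partitions whose boundaries are null for the first marginal of $\lambda$. The function $h^\nu$ is bounded, because the maps $S_\theta$ are uniformly Lipschitz. When $\cY$ is a point, $h^\nu$ is the usual entropy.

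We use the following standard facts \cite{Bog,Kifer,KL}; see also \cite{MMN}.

\begin{enumerate}
\item[(F1)] The set $\cJ(R:\nu)$ is compact and metrizable in the weak topology, and $\lambda\mapsto\int\ell\,d\lambda$ is continuous on it. The ergodic components of a joining $\lambda$ are joinings, and $h^\nu(\lambda)$ is the average of their fiber entropies.
\item[(F2)] If the boundary of $\alpha$ is $\lambda$-null, then $h^\nu(\cdot,\alpha)$ is upper semicontinuous at $\lambda$.
\item[(F3)] If $\lambda$ is ergodic, then $-n^{-1}\log\lambda_y(\alpha_n(u))\to h^\nu(\lambda,\alpha)$ for $\lambda$-almost every $(u,y)$.
\item[(F4)] Let $F\subset\Theta$ be closed and let $t>0$. For $\nu$-almost every $y$,
\[
\limsup_n\frac1n\log\sup_E\sum_{u\in E}e^{-\ell_n(u,y)}\leq-\inf_FV .
\]
Here $E$ ranges over the subsets of $F\times\cX$ that are $t$-separated in the metric $\max_{k<n}d(R^ku,R^ku')$.
\end{enumerate}

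Fact (F4) is one half of the relative variational principle for $R$ on $F\times\cX$. We have used (F1) to express the supremum over joinings in terms of $V$.

\section{Connections to previous work}

Doob's theorem \cite{Doob} gives consistency at almost every parameter of an identifiable model, but it says nothing about a specified parameter. Results at every parameter usually follow Schwartz \cite{Schwartz} in combining tests with a lower bound on prior mass. Proposition \ref{Prop:Criterion} below is an argument of this type, in the form given to it by Barron \cite{Barron}. The new ingredient is the prior mass bound.

The survey \cite{MMP} identifies deterministic dynamics with observational noise as the setting with the least statistical theory. Consistency of maximum likelihood was proved in \cite{MMNP} under continuity, mixing and large deviation hypotheses, which hold for Axiom A families. Theorem \ref{Thm:Variational} is modeled on the main theorems of \cite{MMN}. That work was continued by Lopes, Lopes and Varandas \cite{LLV}, who used the almost additive formalism, and by Su and Mukherjee \cite{SM}, who treated general processes. The latter assume large deviation estimates and exponential continuity of the model in the parameter. For related recent work see \cite{Lopes,Mildner}.

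McGoff and Nobel \cite{MN} proved that least squares is consistent for families of zero entropy, and that it can fail when the entropy is positive. Our identifiability class is the analogue of theirs. Theorems \ref{Thm:Ordinary}, \ref{Thm:AnyPrior} and \ref{Thm:Universal} place no restriction on the entropy. They also do not recover the hidden orbit, which is often impossible \cite{Lalley,LN}.

Several ideas in the proofs come from smooth dynamics. The integral of $J_n$ is the volume of the manifold of orbit segments, which Gromov \cite{Gromov2} used to bound the entropy of holomorphic maps. Przytycki \cite{Prz} and Kozlovski \cite{Koz} related topological entropy to integrals of the derivative. The limit in Theorem \ref{Thm:Variational} may be read as a weighted, relative and parametrized form of Kozlovski's formula. As in that formula, the upper bound rests on Yomdin's theorem \cite{Yomdin}. The semicontinuity argument follows Newhouse \cite{Newhouse} and Buzzi \cite{Buzzi}.

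Lemma \ref{Lemma:Entropy} and the concatenation of orbits in the proof of Theorem \ref{Thm:AnyPrior} follow Katok \cite{Katok}. The role of $\Lambda-h$ as a large deviation rate for volume goes back to work such as \cite{Young}. Finite time shadowing by means of a right inverse of the linearized orbit equation appears in \cite{CP}. Bounding an inverse by a ratio of determinants is familiar from the theory of localization \cite{BG}.

\section{Technical preliminaries}

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We use the metrics
\[
d_n(u,u')=\Bigl(\sum_{k<n}d(R^ku,R^ku')^2\Bigr)^{1/2},
\]
and we write $B_n(u,s)$ for the open $d_n$-ball of radius $s$ about $u$. We call such a ball a \emph{tube}.

\subsection{Entropy and the measure of tubes}

\begin{lemma}\label{Lemma:Entropy}
Let $\lambda\in\cJ(R:\nu)$ be ergodic and let $\eta>0$. There are $r>0$ and measurable sets $G_n\subset\cU\times\cY$, with sections $G_n^y$, such that $\lambda$-almost every point lies in $G_n$ for all large $n$, and
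\[
\lambda_y\bigl(G_n^y\cap B_n(u,r\sqrt n)\bigr)\leq e^{-n(h^\nu(\lambda)-\eta)}\qquad\text{for all }(u,y)\in G_n .
\]
\end{lemma}

\begin{proof}
Choose $\alpha$ with null boundary and $h^\nu(\lambda,\alpha)>h^\nu(\lambda)-\eta/2$. Choose $\beta>0$ so small that at most $e^{\eta n/2}$ words of length $n$ over $\alpha$ differ from a given word in at most $2\beta n$ places. Let $N_t$ be the set of points within distance $t$ of a cell other than their own. Fix $t>0$ with $\lambda(N_t\times\cY)<\beta$, and put $r=t\sqrt\beta$.

Let $G_n$ consist of the pairs $(u,y)$ such that $R^ku\in N_t$ for at most $\beta n$ values of $k<n$ and $\lambda_y(\alpha_n(u))\leq e^{-n(h^\nu(\lambda)-\eta/2)}$. By the ergodic theorem and (F3), almost every point is eventually in $G_n$.

If $d_n(u,u')<r\sqrt n$, then $d(R^ku,R^ku')\geq t$ for at most $\beta n$ values of $k$. So for $(u,y)\in G_n$ the tube $B_n(u,r\sqrt n)$ meets at most $e^{\eta n/2}$ cells of $\alpha_n$. Each cell that meets $G_n^y$ has $\lambda_y$-measure at most $e^{-n(h^\nu(\lambda)-\eta/2)}$.
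\end{proof}

\subsection{Two results from smooth dynamics}

The first result is used only for Theorems \ref{Thm:Variational} and \ref{Thm:Universal}; see \cite{Yomdin,Gromov1,Buzzi}. Its constants depend on the map only through bounds on finitely many derivatives, so they are uniform in $\theta$.

\begin{theorem*}[Yomdin--Gromov]
Consider a smooth family. For each $\eta>0$ there are $t,C>0$ with the following property. If $E\subset\cX$ and $\diam S_\theta^k(E)\leq t$ for $0\leq k<n$, then $E$ is covered by the images of at most $Ce^{\eta n}$ maps $\gamma:[0,1]^m\to M$ of class $C^1$ such that $\|D(S_\theta^k\circ\gamma)\|\leq1$ for $0\leq k<n$.
\end{theorem*}

The second result is used only for Theorem \ref{Thm:AnyPrior}; see \cite[Sections S.2 and S.3]{KM}. We split $\R^m=\R^{m_+}\times\R^{m_-}$ according to the signs of the exponents, and use the norm $\max(|v_+|,|v_-|)$.

\begin{theorem*}[Lyapunov charts]
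Let $S=S_{\theta^*}$ and $\mu$ be as in Theorem \ref{Thm:AnyPrior}. There is $\chi>0$ such that the following objects exist, on an invariant set of full measure, for every small $\epsilon>0$.
\begin{enumerate}
\item[(i)] A measurable function $q$ with $0<q\leq\epsilon$ and $|\log q(Sx)-\log q(x)|\leq\epsilon$.
\item[(ii)] Charts $\Phi_x=\exp_x\circ\,C_x$, where $C_x:\R^m\to T_xM$ is linear and measurable in $x$, $\|C_x\|\leq1$, and $\|C_x^{-1}\|\leq1/q(x)$.
\end{enumerate}
On the box $\{|v|\leq q(x)\}$, the derivative of $\Phi_{Sx}^{-1}\circ S\circ\Phi_x$ is within $\epsilon$ of a block diagonal matrix $A_x^+\oplus A_x^-$. These matrices are uniformly bounded, and
\[
\|(A_x^+)^{-1}\|\leq e^{-\chi},\qquad\|A_x^-\|\leq e^{-\chi},\qquad|\det A_x^+|\leq e^{\Lambda(\mu)+\epsilon}.
\]
\end{theorem*}

\section{The volume of tubes}

A change of size $s$ in the parameter can move the $n$th iterate by $e^{Cn}s$. A direct comparison of orbits therefore reaches only an exponentially small set of parameters, which is too little prior mass. We show that near a tempered orbit a much larger change of parameter can be compensated by moving the initial state, with only a bounded change of volume.

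\subsection{The linearized orbit equation}

Fix $u=(\theta,x)$, and write $x_k=S_\theta^kx$ and $A_k=D_{x_k}S_\theta$. Define
\[
L=L_n(u):\bigoplus_{k=0}^{n-1}T_{x_k}M\to\bigoplus_{k=1}^{n-1}T_{x_k}M,
\qquad (Lv)_k=v_k-A_{k-1}v_{k-1}.
\]
Both spaces carry the Euclidean norm $\|\cdot\|$. The map $L$ is onto, and we let $L^+=L^*(LL^*)^{-1}$.

\begin{lemma}\label{Lemma:Determinant}
For $n\geq2$ and $0<j<n$, uniformly in $u$,
\begin{gather*}
\det(LL^*)=J_n(u)^2,\qquad J_n(u)\leq C\,J_j(u)\,J_{n-j}(R^ju),\\
\|L^+\|\leq C\sqrt n\,K_n(u).
\end{gather*}
\end{lemma}

\begin{proof}
Use orthonormal bases, and let $Bv_0=(D_xS_\theta^k\,v_0)_{0<k<n}$. The last $n-1$ block columns of $L$ form a unit lower triangular matrix. Multiplying $L$ on the left by the inverse of this matrix gives $(-B\ \ I)$. Therefore
\[
\det(LL^*)=\det(I+BB^*)=\det(I+B^*B)=J_n(u)^2 .
\]
This calculation is valid for any sequence of matrices $A_k$.

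The positive definite matrix $LL^*$ has bounded diagonal entries. By the identity just proved, its principal minor on the blocks $1,\dots,j-1$ is $J_j(u)^2$. Likewise its principal minor on the blocks $j+1,\dots,n-1$ is $J_{n-j}(R^ju)^2$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. This gives the second claim.

Fischer's inequality gives the same bound for the principal minor obtained by deleting one index of block $j$. By Cramer's rule, every diagonal entry of $(LL^*)^{-1}$ is thus at most $CK_n(u)^2$. Finally, $\|L^+\|^2=\|(LL^*)^{-1}\|$ is at most the trace of $(LL^*)^{-1}$.
\end{proof}

Recall that $u$ is (forward) \emph{Lyapunov regular} if $T_xM$ has a basis $e_1,\dots,e_m$ such that the limits $\chi_i=\lim_nn^{-1}\log|D_xS_\theta^ne_i|$ exist and are finite, and $n^{-1}\log|\det D_xS_\theta^n|\to\sum_i\chi_i$.

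\begin{lemma}\label{Lemma:Tempered}
Every Lyapunov regular point is tempered. If $\mu$ is $S_\theta$-invariant, then $(\theta,x)$ is tempered for $\mu$-almost every $x$. If $\mu$ is ergodic, then also $n^{-1}\log J_n(\theta,x)\to\Lambda(\mu)$ for $\mu$-almost every $x$.
\end{lemma}

\begin{proof}
Write $S=S_\theta$, and let $n\geq2$. For any basis $e_1,\dots,e_m$ of $T_xM$,
\begin{equation}\label{Eqn:Hadamard}
\det\bigl(I+(D_xS^{n-1})^*D_xS^{n-1}\bigr)\leq J_n(u)^2
\leq\frac{\prod_i\sum_{k<n}|D_xS^ke_i|^2}{|e_1\wedge\dots\wedge e_m|^2},
\end{equation}
by monotonicity of the determinant and Hadamard's inequality.

Suppose that $u$ is Lyapunov regular, and put $\Lambda=\sum_i\max(\chi_i,0)$. The unit vectors in the directions $D_xS^je_i$ span a volume $e^{o(j)}$. Apply the upper bound in (\ref{Eqn:Hadamard}) at $R^ju$ with this basis. It gives $\log J_{n-j}(R^ju)\leq(n-j)\Lambda+o(n)$, uniformly in $0\leq j<n$. On the span of the $e_i$ with $\chi_i>0$, the map $D_xS^{n-1}$ expands volume by $e^{n\Lambda+o(n)}$. The lower bound in (\ref{Eqn:Hadamard}) then shows that $\log J_n(u)=n\Lambda+o(n)$. Hence $u$ is tempered.

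For the other claims we may assume that $\mu$ is ergodic. By the one-sided Oseledets theorem, at almost every $x$ the Lyapunov exponents (possibly $-\infty$) are the growth rates both of the singular values of $D_xS^n$ and of the vectors in some basis. So (\ref{Eqn:Hadamard}) gives $n^{-1}\log J_n\to\Lambda=\Lambda(\mu)$.

By Lemma \ref{Lemma:Determinant}, the functions $a_n=\log(CJ_n)$ are subadditive for a suitable $C\geq1$, and the functions $a_n/n$ are nonnegative and uniformly bounded. Given $\epsilon>0$, choose $l$ with $\int a_l\,d\mu<l(\Lambda+\epsilon)$. Cut $[j,n)$ into blocks of length $l$ with each of the $l$ possible offsets, and average. This gives
\[
a_{n-j}(R^ju)\leq\frac1l\sum_{k=j}^{n-1}a_l(R^ku)+Cl\leq(n-j)(\Lambda+\epsilon)+o(n).
\]
By the ergodic theorem, the last inequality holds almost surely, uniformly in $j<n$. Also $a_j(u)=j\Lambda+o(n)$ uniformly in $j\leq n$. It follows that $\log K_n(u)\leq\epsilon n+o(n)$.
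\end{proof}

\subsection{The volume estimate}

\begin{proposition}\label{Prop:Tube}
There is a constant $C_0$, depending only on the regular family, with the following property. Let $u=(\theta,x)$, $n\geq2$, and $0<s\leq1/(C_0n^2K_n(u))$. Suppose that $\cX$ contains the ball in $M$ of radius $s$ about $x$. For $\theta'$ with $d_\Theta(\theta,\theta')\leq s^2$, let $E=\{x':(\theta',x')\in B_n(u,s)\}$. Then both
\[
J_n(u)\vol(E)\qquad\text{and}\qquad\int_EJ_n(\theta',x')\,dx'
\]
lie between $s^m/C_0$ and $C_0s^m$.
\end{proposition}

\begin{proof}
Let $F_k=\exp_{x_k}^{-1}\circ S_{\theta'}\circ\exp_{x_{k-1}}$, and for $\|v\|\leq2s$ define
\[
\Psi(v)=\bigl(v_k-F_k(v_{k-1})\bigr)_{0<k<n}.
\]
Put $s'=(s^2-nd_\Theta(\theta,\theta')^2)^{1/2}$. For large $C_0$ we have $0.9s\leq s'\leq s$. In exponential coordinates, the $S_{\theta'}$-orbit segments that start in $E$ form the set
\[
\Gamma=\{v:\|v\|<s',\ \Psi(v)=0\}.
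\]
Regularity of the family gives $\|\Psi(0)\|\leq C\sqrt n\,s^2$. It also gives $\|D\Psi(v)-L\|\leq Cs$, since this difference has a single non-zero block diagonal, with blocks of norm at most $Cs$. By Lemma \ref{Lemma:Determinant}, for large $C_0$,
\begin{equation}\label{Eqn:Small}
\|L^+\|\,\|\Psi(0)\|\leq\frac s{10},\qquad\|L^+\|\,\|D\Psi(v)-L\|\leq\frac1{10n}.
\end{equation}

We first estimate the $m$-dimensional volume of $\Gamma$. The kernel $N$ of $L$ has dimension $m$. For $a\in N$ and $w\in N^\perp$, the equation $\Psi(a+w)=0$ is equivalent to
\[
w=-L^+(\Psi-L)(a+w).
\]
By (\ref{Eqn:Small}), the right side is $\frac1{10}$-Lipschitz in $a+w$, and it has norm at most $0.3s$ when $\|a\|,\|w\|\leq s$. So for each $a$ with $\|a\|\leq s$ there is exactly one solution $w(a)$ of norm at most $s$. It has norm at most $0.3s$ and is $\frac19$-Lipschitz in $a$. Thus $\Gamma$ contains the graph of $w$ over $\{\|a\|\leq s/2\}$ and is contained in its graph over $\{\|a\|\leq s\}$. The volume of $\Gamma$ therefore lies between $cs^m$ and $Cs^m$.

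The Jacobian of $x'\mapsto(S_{\theta'}^kx')_{k<n}\in M^n$ is $J_n(\theta',x')$. The product of the exponential maps is bi-Lipschitz, with a constant independent of $n$. Hence $\int_EJ_n(\theta',x')\,dx'$ is comparable to the volume of $\Gamma$. This proves the second estimate.

The set $\Gamma$ is also the image of $\exp_x^{-1}E$ under the injective map
\[
v_0\mapsto(v_0,F_1(v_0),F_2F_1(v_0),\dots).
\]
By the identity in Lemma \ref{Lemma:Determinant}, the Jacobian of this map is $\det(D\Psi\,D\Psi^*)^{1/2}$. This is the product of the $m(n-1)$ singular values of $D\Psi$. The smallest singular value of $L$ is $1/\|L^+\|$. By (\ref{Eqn:Small}) and Weyl's inequality, the ratio of each singular value of $D\Psi$ to the corresponding one of $L$ is within $1/(10n)$ of $1$. The Jacobian therefore lies between $cJ_n(u)$ and $CJ_n(u)$. This proves the first estimate.
\end{proof}

Now suppose that $\pi_0$ is thick. Integrating over $\theta'$, we obtain
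\begin{equation}\label{Eqn:Mass}
P_0(B_n(u,s))\geq\frac{c\,s^{m+2\kappa}}{J_n(u)},
\qquad\int_{B_n(u,s)}J_n\,dP_0\geq c\,s^{m+2\kappa}
\end{equation}
whenever $u$, $n$ and $s$ satisfy the hypotheses of Proposition \ref{Prop:Tube}. If $u$ is tempered, $x\in\Int\cX$ and $\epsilon>0$, then these hypotheses hold with $s=e^{-\epsilon n}$ for all large $n$.

\section{Consistency of the ordinary posterior}

\subsection{A prior mass criterion}

\begin{proposition}\label{Prop:Criterion}
Assume (\ref{Eqn:Emission}), and let $\zeta,Q_1,Q_2,\dots$ be probability measures on $\cU$. Suppose that for every $\eta>0$ there are Borel sets $G_n$ and radii $0<s_n\leq\eta\sqrt n$ such that $\zeta$-almost every point lies in $G_n$ for all large $n$, and
\begin{equation}\label{Eqn:Criterion}
Q_n(B_n(u,s_n))\geq e^{-\eta n}\zeta\bigl(G_n\cap B_n(u,2s_n)\bigr)\qquad\text{for all }u\in G_n .
\end{equation}
Then the posterior for the priors $Q_n$ is consistent at $\zeta$-almost every point.
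\end{proposition}

\begin{proof}
Draw $u^*$ from $\zeta$, and then draw $Y$ from $\P_{u^*}$. By (\ref{Eqn:Emission}) and Kolmogorov's strong law, there is a constant $b_0$ such that almost surely $Y_0^{n-1}$ eventually lies in
\[
H_n=\Bigl\{y\in\cO^n:\sum_{k<n}b(y_k)^2\leq b_0^2n\Bigr\}.
\]

\emph{Step 1: the normalizing constant.} Fix $\eta$, and let
\[
\bar p_n(y)=\int p_n(y\mid u)\,dQ_n(u),\qquad g_n(y)=\int_{G_n}p_n(y\mid u)\,d\zeta(u).
\]
Put $w(u)=\zeta(G_n\cap B_n(u,2s_n))$, which is positive for $\zeta$-almost every $u\in G_n$. If $u\in B_n(u',s_n)$, then $B_n(u,2s_n)\supset B_n(u',s_n)$. So for every $u'$,
\[
\int_{G_n\cap B_n(u',s_n)}\frac{d\zeta(u)}{w(u)}\leq1 .
\]
If $y\in H_n$ and $d_n(u,u')<s_n$, then (\ref{Eqn:Emission}) and the Cauchy--Schwarz inequality give $p_n(y\mid u')\geq e^{-b_0\eta n}p_n(y\mid u)$. By Fubini's theorem and (\ref{Eqn:Criterion}), for $y\in H_n$,
\begin{equation}\label{Eqn:Evidence}
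\begin{split}
\bar p_n(y)&\geq\int_{G_n}\frac1{w(u)}\int_{B_n(u,s_n)}p_n(y\mid u')\,dQ_n(u')\,d\zeta(u)\\
&\geq e^{-(1+b_0)\eta n}g_n(y).
\end{split}
\end{equation}

\emph{Step 2: block frequencies.} Let $A\subset\cO^j$ be a Borel set, and put $\psi_A(u)=\P_u(Y_0^{j-1}\in A)$. This function is continuous by Scheff\'e's lemma. Define
\[
\Delta_n^A(u,y)=\frac1n\sum_{k=0}^{n-j}\bigl(\mathbf 1_A(y_k^{k+j-1})-\psi_A(R^ku)\bigr).
\]
Let $\delta>0$ and $a=2\delta^2/j^2$. Under $\P_u$ the observations are independent, so the bounded differences inequality gives
\begin{equation}\label{Eqn:Test}
\P_u\bigl(|\Delta_n^A(u,Y)|>\delta\bigr)\leq2e^{-an}\qquad\text{for every }u\in\cU .
\end{equation}
In particular $\Delta_n^A(u^*,Y)\to0$ almost surely.

Let $X_n=\Pi_n\{u:|\Delta_n^A(u,Y)|>\delta\}$, and apply Step 1 with $(1+b_0)\eta=a/2$. The function $g_n$ is the density of the data on the event $\{u^*\in G_n\}$. Therefore the expectation of $X_n\mathbf 1_{G_n}(u^*)\mathbf 1_{H_n}(Y_0^{n-1})$ equals
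\[
\int_{H_n}\frac{g_n(y)}{\bar p_n(y)}\int\mathbf 1\bigl(|\Delta_n^A(u,y)|>\delta\bigr)\,p_n(y\mid u)\,dQ_n(u)\,dy .
\]
By (\ref{Eqn:Evidence}) and (\ref{Eqn:Test}), this is at most $2e^{-an/2}$. Markov's inequality and the Borel--Cantelli lemma show that almost surely $X_n\leq e^{-an/4}$ for all large $n$.

\emph{Step 3: identification.} Enumerate as $A_1,A_2,\dots$ the finite products of sets from a countable algebra that generates the Borel sets of $\cO$. Fix a realization for which the conclusions of Step 2 hold for every $A_i$ and every rational $\delta$. Let $U\supset[u^*]$ be open. We claim that there is an $l$ such that, for all large $n$,
\[
(\Theta\setminus U)\times\cX\subset\bigcup_{i\leq l}\bigl\{u:|\Delta_n^{A_i}(u,Y)|>1/l\bigr\}.
\]
The right side has exponentially small posterior mass, so the claim implies the proposition.

If the claim fails, there are $n_l\to\infty$ and $u_l=(\theta_l,x_l)$ with $\theta_l\notin U$ and $|\Delta_{n_l}^{A_i}(u_l,Y)|\leq1/l$ for $i\leq l$. Pass to a subsequence along which $\theta_l\to\theta\notin U$ and the empirical measures of the first $n_l$ iterates of $u_l$ and of $u^*$ converge. The limits are $R$-invariant, and they have the form $\delta_\theta\otimes\mu'$ and $\delta_{\theta^*}\otimes\mu$. Since $\Delta_{n_l}^{A_i}(u_l,Y)-\Delta_{n_l}^{A_i}(u^*,Y)\to0$, they give the same integral to each $\psi_{A_i}$. Hence $\P_{\theta,\mu'}=\P_{\theta^*,\mu}$. This means that $\theta\in[u^*]\subset U$, a contradiction.
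\end{proof}

\begin{lemma}\label{Lemma:ErgodicCriterion}
Assume (\ref{Eqn:Emission}), and let $\mu$ be ergodic for $S_{\theta^*}$. Suppose that for every $r>0$ and $\mu$-almost every $x$, the point $u=(\theta^*,x)$ satisfies
\[
\liminf_n\frac1n\log Q_n\bigl(B_n(u,r\sqrt n)\bigr)\geq-h(\mu).
\]
Then the posterior is consistent at $(\theta^*,x)$ for $\mu$-almost every $x$.
\end{lemma}

\begin{proof}
Let $\zeta=\delta_{\theta^*}\otimes\mu$ and $\eta>0$. Apply Lemma \ref{Lemma:Entropy} with $\cY$ a point and with $\eta/2$, obtaining $r$ and $G_n$. Put $s_n=\min(r/2,\eta)\sqrt n$. Remove from $G_n$ the points at which $Q_n(B_n(u,s_n))<e^{-n(h(\mu)+\eta/2)}$. The hypotheses of Proposition \ref{Prop:Criterion} then hold.
\end{proof}

\subsection{Thick priors}

\begin{proof}[Proof of Theorem \ref{Thm:Ordinary}]
(a) We may assume that the set of interior points $x$ with $(\theta^*,x)$ tempered has positive volume. Let $\zeta$ be the product of $\delta_{\theta^*}$ and normalized volume on this set. Given $\eta>0$, take $\epsilon>0$ with $2\kappa\epsilon<\eta$, and put $s_n=\eta e^{-\epsilon n}$.

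Let $G_n$ be the set of $u=(\theta^*,x)$ that satisfy the hypotheses of Proposition \ref{Prop:Tube} with $s=2s_n$. Then $\zeta$-almost every point is eventually in $G_n$. For $u\in G_n$, that proposition with $\theta'=\theta^*$, together with (\ref{Eqn:Mass}), gives
\[
\zeta(B_n(u,2s_n))\leq\frac{Cs_n^m}{J_n(u)},\qquad P_0(B_n(u,s_n))\geq\frac{c\,s_n^{m+2\kappa}}{J_n(u)} .
\]
So (\ref{Eqn:Criterion}) holds for large $n$. For the remaining $n$ we take $G_n$ empty, and Proposition \ref{Prop:Criterion} applies.

(b) By Lemma \ref{Lemma:Tempered}, for $\mu$-almost every $x$ the point $u=(\theta^*,x)$ is tempered and $n^{-1}\log J_n(u)\to\Lambda(\mu)$. For any $r,\epsilon>0$, the tube $B_n(u,r\sqrt n)$ eventually contains $B_n(u,e^{-\epsilon n})$. Apply (\ref{Eqn:Mass}) and let $\epsilon\to0$. We obtain
\begin{equation}\label{Eqn:Lambda}
\liminf_n\frac1n\log P_0\bigl(B_n(u,r\sqrt n)\bigr)\geq-\Lambda(\mu).
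\end{equation}
Since $\Lambda(\mu)=h(\mu)$, Lemma \ref{Lemma:ErgodicCriterion} completes the proof.
\end{proof}

\subsection{Arbitrary priors}

Without thickness we need a neighborhood of $\theta^*$ that does not shrink with $n$. We obtain one by allowing the competing orbits to leave the true orbit on a set of times of small density.

\begin{proof}[Proof of Theorem \ref{Thm:AnyPrior}]
By Lemma \ref{Lemma:ErgodicCriterion}, it suffices to prove (\ref{Eqn:Lambda}). Fix $r>0$, write $S=S_{\theta^*}$, and take Lyapunov charts at points of the support of $\mu$. We choose $\epsilon<r/4$ so small that the images of the boxes lie in $\cX$ and
\begin{equation}\label{Eqn:Eps}
e^\chi-8\epsilon\geq e^{2\epsilon},\qquad e^{-\chi}+5\epsilon\leq e^{-2\epsilon}.
\end{equation}

\emph{Step 1: a pseudo-orbit with uniform charts.} By Lusin's theorem, $q$ and $x\mapsto C_x$ are continuous on some compact set of positive measure. Let $\Omega$ be a subset of it with positive measure and small diameter. By taking the diameter small, we make the chart changes $\Phi_z^{-1}\Phi_{z'}$, for $z,z'\in\Omega$, as $C^1$-close to the identity as we wish. We also arrange that $q(z)/q(z')\leq e^\epsilon$.

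Let $\tau$ be the first return time to $\Omega$. An \emph{excursion} is a segment $z,Sz,\dots,S^{\tau(z)-1}z$ with $z\in\Omega$. Consider the values taken by $\tau$ with positive probability. Every additive semigroup of positive integers is finitely generated, so finitely many of these values have all the others among their sums. Fix one excursion of each of these finitely many lengths.

By Kac's theorem $\tau$ is integrable. Choose $\tau_0$, larger than the fixed lengths, such that
\[
(\diam\cX)^2\int_{\Omega\cap\{\tau>\tau_0\}}\tau\,d\mu<r^2/16 .
\]
The forward orbit of a typical point $x$ consists of a finite initial segment followed by excursions. Replace each excursion longer than $\tau_0$ by a concatenation of the fixed excursions with the same total length. Call the resulting sequence $(z_k)$, and put $q_k=q(z_k)$. It has the following properties.
\begin{itemize}
\item Either $z_{k+1}=Sz_k$, or both of these points lie in $\Omega$.
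\item We have $|\log(q_{k+1}/q_k)|\leq2\epsilon$ and $\inf_kq_k>0$.
\item By the ergodic theorem, $\sum_{k<n}d_M(z_k,S^kx)^2\leq nr^2/16$ for large $n$.
\end{itemize}

Let $F_k=\Phi_{z_{k+1}}^{-1}\circ S_\theta\circ\Phi_{z_k}$. If the diameter of $\Omega$ was chosen small enough, then there is $\delta\in(0,r/4)$, depending on $x$, such that
\begin{equation}\label{Eqn:Charts}
|F_k(0)|\leq2\epsilon q_k,\qquad\|DF_k(v)-A^+_{z_k}\oplus A^-_{z_k}\|\leq3\epsilon
\end{equation}
for all $k$, all $|v|\leq q_k$, and all $\theta$ with $d_\Theta(\theta,\theta^*)<\delta$. Indeed, for $\theta=\theta^*$ the choice of $\Omega$ gives these bounds with $\epsilon q_k$ and $2\epsilon$, independently of $\tau_0$. They persist in the form (\ref{Eqn:Charts}) because $q_k$ is bounded below and $\|C_{z_k}^{-1}\|$ is bounded above.

\emph{Step 2: graph transform.} Call a set \emph{$k$-admissible} if it is the graph of a $1$-Lipschitz map from $\{|v_+|\leq q_k\}$ to $\{|v_-|\leq q_k\}$. On such a graph, the $+$ component of $F_k$ is a function of $v_+$. By (\ref{Eqn:Charts}), it is the sum of $A_{z_k}^+v_+$ and a $3\epsilon$-Lipschitz term whose norm at $0$ is at most $5\epsilon q_k$. So it expands distances by at least $e^\chi-3\epsilon$, and its image contains the ball of radius $(e^\chi-8\epsilon)q_k$. Its Jacobian is at most $e^{\Lambda(\mu)+(3m+1)\epsilon}$.

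The $-$ component is $(e^{-\chi}+3\epsilon)$-Lipschitz and has norm at most $(e^{-\chi}+5\epsilon)q_k$. By (\ref{Eqn:Eps}), the image of a $k$-admissible graph therefore contains a $(k+1)$-admissible graph.

Start from the discs $\{v_-=\text{constant}\}$ in the initial box, and iterate. The Jacobian bound and Fubini's theorem show that the points whose first $n$ iterates stay in the boxes have volume at least $ce^{-n(\Lambda(\mu)+(3m+1)\epsilon)}$. Here $c$ does not depend on $n$ or $\theta$.

Any such point $x'$ satisfies $d_M(S_\theta^kx',z_k)\leq r/4$ for $k<n$. By the triangle inequality, $(\theta,x')\in B_n(u,r\sqrt n)$ for large $n$, where $u=(\theta^*,x)$. The $\delta$-ball about $\theta^*$ has positive prior mass. Integrating over it and letting $\epsilon\to0$ along a sequence proves (\ref{Eqn:Lambda}).
\end{proof}

\section{Convergence of the partition function and a variational principle}

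In this section the family is smooth and $\pi_0$ is thick. Let
\[
\rho_t(y)=\sup\{|\ell(u,y)-\ell(u',y)|:d(u,u')\leq t\}.
\]
By dominated convergence, $\int\rho_t\,d\nu\to0$ as $t\to0$.

\subsection{Semicontinuity of the rate function}

\begin{lemma}\label{Lemma:USC}
The function $h^\nu$ is upper semicontinuous on $\cJ(R:\nu)$, and $V$ is lower semicontinuous on $\Theta$.
\end{lemma}

\begin{proof}
Let $\eta>0$, take $t$ from the Yomdin--Gromov theorem, and let $\alpha$ be a finite partition of diameter at most $t$. We show that every joining $\lambda$ satisfies
\begin{equation}\label{Eqn:Tail}
h^\nu(\lambda)\leq h^\nu(\lambda,\alpha)+\eta .
\end{equation}
By (F1) and concavity of conditional entropy, we may assume that $\lambda$ is ergodic. It then lies over a single parameter $\theta$.

Let $\eta'>0$, and take $r$ and $G_n$ from Lemma \ref{Lemma:Entropy} with $\eta'$. By (F3), for typical $y$ and large $n$, some subset of $G_n^y$ of $\lambda_y$-measure at least $1/2$ is covered by $e^{n(h^\nu(\lambda,\alpha)+\eta')}$ cells of $\alpha_n$. Apply the Yomdin--Gromov theorem to the part of each cell that lies over $\theta$, and subdivide $[0,1]^m$ into small cubes. This covers that part by $C_re^{\eta n}$ sets of $d_n$-diameter less than $r\sqrt n$. By Lemma \ref{Lemma:Entropy},
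\[
\tfrac12\leq C_r\,e^{n(h^\nu(\lambda,\alpha)+\eta+\eta')}\,e^{-n(h^\nu(\lambda)-\eta')} .
\]
Letting $n\to\infty$ and then $\eta'\to0$ proves (\ref{Eqn:Tail}).

If $\lambda_j\to\lambda$, choose $\alpha$ as above with $\lambda$-null boundary. Then (\ref{Eqn:Tail}) and (F2) give $\limsup_jh^\nu(\lambda_j)\leq h^\nu(\lambda)+\eta$. This proves the first claim.

Now let $\theta_j\to\theta$, and choose $\lambda_j\in\cJ(S_{\theta_j}:\nu)$ within $1/j$ of the infimum defining $V(\theta_j)$. Every limit point of $(\lambda_j)$ belongs to $\cJ(S_\theta:\nu)$. The first claim and (F1) give $V(\theta)\leq\liminf_jV(\theta_j)$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{Prop:LB}
If $U\subset\Theta$ is open, then for $\nu$-almost every $y$,
\[
\liminf_n\frac1n\log Z_n(U,y)\geq-\inf_UV .
\]
\end{proposition}

\begin{proof}
Fix $\theta\in U$, an ergodic $\lambda\in\cJ(S_\theta:\nu)$, and $\eta>0$. Put $s=e^{-\eta n}$, and choose $t$ with $\int\rho_t\,d\nu<\eta$. Take $r$ and $G_n$ from Lemma \ref{Lemma:Entropy}.

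Consider the points $u\in G_n^y$ over $\theta$ that satisfy the hypotheses of Proposition \ref{Prop:Tube} and the inequality $\ell_n(u,y)\leq n(\int\ell\,d\lambda+\eta)$. The $\cX$-marginal of $\lambda$ is invariant, so it is carried by $\Int\cX$. By Lemma \ref{Lemma:Tempered} and the ergodic theorem, these points have $\lambda_y$-measure at least $1/2$, for almost every $y$ and large $n$.

Choose a maximal subset of them whose $d_n$-distances are all at least $r\sqrt n$. By Lemma \ref{Lemma:Entropy}, it has at least $\frac12e^{n(h^\nu(\lambda)-\eta)}$ points. For large $n$ the tubes of radius $s$ about these points are disjoint and contained in $U\times\cX$. On each of them
\[
\ell_n(\cdot,y)\leq n\Bigl(\int\ell\,d\lambda+\eta\Bigr)+\sum_{k<n}\rho_t(T^ky)\leq n\Bigl(\int\ell\,d\lambda+2\eta\Bigr).
\]
Summing the second bound in (\ref{Eqn:Mass}) over the tubes gives
\[
\liminf_n\frac1n\log Z_n(U,y)\geq h^\nu(\lambda)-\int\ell\,d\lambda-(3+m+2\kappa)\eta .
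\]
By (F1), ergodic joinings suffice in the definition of $V$. Taking a suitable sequence of triples $(\theta,\lambda,\eta)$ finishes the proof.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{Prop:UB}
If $F\subset\Theta$ is closed, then for $\nu$-almost every $y$,
\[
\limsup_n\frac1n\log Z_n(F,y)\leq-\inf_FV .
\]
\end{proposition}

\begin{proof}
Let $\eta>0$. Take $t$ as in the Yomdin--Gromov theorem, and decrease it so that $\int\rho_t\,d\nu<\eta$. For each map $\gamma$ in that theorem, the map $(S_\theta^k\circ\gamma)_{k<n}$ into $M^n$ has Jacobian at most $n^{m/2}$. By the area formula,
\[
\int_EJ_n(\theta,x)\,dx\leq Cn^{m/2}e^{\eta n}
\quad\text{whenever}\quad\max_{k<n}\diam S_\theta^k(E)\leq t .
\]

Choose a maximal $(t/2)$-separated set $E_n\subset F\times\cX$ for the metric in (F4). The closed balls of radius $t/2$ about its points cover $F\times\cX$. The preceding bound applies to the section of such a ball over any parameter. Integrating against $\pi_0$, we get
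\[
Z_n(F,y)\leq Cn^{m/2}\exp\Bigl(\eta n+\sum_{k<n}\rho_t(T^ky)\Bigr)\sum_{u\in E_n}e^{-\ell_n(u,y)} .
\]
Now apply (F4) and the ergodic theorem, and let $\eta\to0$.
\end{proof}

\subsection{Convergence of the posteriors}

\begin{proof}[Proof of Theorem \ref{Thm:Variational}]
By Lemma \ref{Lemma:USC}, $V$ is lower semicontinuous and attains its minimum. Propositions \ref{Prop:LB} and \ref{Prop:UB}, applied to $\Theta$, give the limit of the partition function. Let $U\supset\Theta_{\min}$ be open. Then $F=\Theta\setminus U$ is compact and disjoint from $\Theta_{\min}$, so $\inf_FV>\min V$. By Proposition \ref{Prop:UB},
\[
\limsup_n\frac1n\log\pi_n(F\mid y)\leq\min V-\inf_FV<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Universal}]
For $f\in C(\cU)$, let $\cP(f)$ be the supremum of $h(\zeta)+\int f\,d\zeta$ over $R$-invariant measures $\zeta$. Theorem \ref{Thm:Variational}, with $\cY$ a point and $\ell=-f_i$, shows that $n^{-1}\log W_{n,i}\to\cP(f_i)$.

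Let $\zeta=\delta_{\theta^*}\otimes\mu$. The entropy function of $R$ is bounded, and it is upper semicontinuous by Lemma \ref{Lemma:USC}. By convex duality \cite[Theorem 9.12]{Walters}, this implies
\[
h(\mu)=\inf_{f\in C(\cU)}\Bigl\{\cP(f)-\int f\,d\zeta\Bigr\}=\inf_i\Bigl\{\cP(f_i)-\int f_i\,d\zeta\Bigr\}.
\]

Almost every $u$ is tempered, interior, and generic for $\zeta$. For such $u$, the sum $\sum_{k<n}f_i\circ R^k$ equals $n\int f_i\,d\zeta+o(n)$ uniformly on $B_n(u,e^{-\epsilon n})$. Keep only the $i$th term of (\ref{Eqn:Mixture}), apply the second bound in (\ref{Eqn:Mass}), and let $\epsilon\to0$. For every $r>0$ we obtain
\[
\liminf_n\frac1n\log Q_n\bigl(B_n(u,r\sqrt n)\bigr)\geq\int f_i\,d\zeta-\cP(f_i).
\]
The supremum of the right side over $i$ is $-h(\mu)$, so Lemma \ref{Lemma:ErgodicCriterion} applies.
\end{proof}

\section{Posterior consistency for the logistic family}\label{Sect:Logistic}

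Fix $\theta^*\in(1,4]$. Write $S=S_{\theta^*}$, and let $c_k=S^k(1/2)$ be the critical orbit. We use a theorem of Levin, Przytycki and Shen \cite{LPS}: if the polynomial $S$ has no attracting cycle, then
\begin{equation}\label{Eqn:LPS}
\liminf_k\frac1k\log|(S^k)'(c_1)|\geq0 .
\end{equation}

\begin{lemma}\label{Lemma:Logistic}
The point $(\theta^*,x)$ is tempered for Lebesgue almost every $x\in[0,1]$.
\end{lemma}

\begin{proof}
Suppose first that $S$ has an attracting cycle. The cycle attracts the critical point, so it is real, and it attracts almost every $x\in[0,1]$ \cite{dMvS}. Along such an orbit the numbers $J_n(R^ju)$ are bounded, so $u$ is tempered.

Suppose from now on that there is no attracting cycle. Fix $\epsilon>0$, let $n$ be large, and put $s=e^{-\epsilon n}$. We work in the complex plane, where all iterated preimages of a bounded set lie in one bounded set.

\emph{Step 1: pullbacks have bounded degree.} Let $z\in[0,1]$. By the pigeonhole principle there is $s'\in[s,2s]$ such that the annulus
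\[
\{w:s'\leq|w-z|<s'+s/(n+1)\}
\]
contains none of $c_1,\dots,c_n$. Let $D$ be the open disc of radius $s'$ about $z$. Let $W$ be a component of $S^{-j}(D)$, where $j\leq n$, and put $W_i=S^i(W)$. These sets are simply connected. The degree of $S^j:W\to D$ is $2^l$, where $l$ is the number of $i<j$ with $c_0\in W_i$.

Suppose that $l>0$, and let $i$ be the largest such index. Then $S^{j-i-1}:W_{i+1}\to D$ is univalent. Its inverse extends univalently across the annulus, which contains no critical values. By Koebe's distortion theorem and (\ref{Eqn:LPS}),
\[
\diam W_{i+1}\leq\frac{Cn^4s}{|(S^{j-i-1})'(c_1)|}\leq e^{-\epsilon n/2}.
\]
Since $|S(w)-c_1|=\theta^*|w-c_0|^2$, the set $W_i$ lies within distance $t=e^{-\epsilon n/4}$ of $c_0$. So each $i'\leq i$ with $c_0\in W_{i'}$ satisfies $|c_{i-i'}-c_0|\leq t$.

Suppose that $c_k$ and $c_{k+q}$ are both within $t$ of $c_0$, where $q\geq1$. On the interval $[c_0-2t,c_0+2t]$ we have $|(S^q)'|\leq16t\cdot4^{q-1}$. If this bound were less than $1/4$, then $S^q$ would contract the interval into itself, producing an attracting cycle. Hence $q\geq\epsilon n/10$. It follows that the degree of $S^j:W\to D$ is at most a number $N$ depending only on $\epsilon$.

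\emph{Step 2: orbits avoid the critical orbit.} After composition with a Riemann map of $W$, the function $(S^j-z)/s'$ is a Blaschke product of degree at most $N$. Where its modulus is at most $s$, some factor has modulus at most $s^{1/N}$. Thus $\{w\in W:|S^j(w)-z|\leq s^2\}$ is covered by $N$ hyperbolic discs in $W$ of radius $Cs^{1/N}$.

If such a disc contains a real point $w$, then by Koebe's theorem its Euclidean diameter is at most $Cs^{1/N}\dist(w,\partial W)$. This is at most $Cs^{1/N}$ times the length of $W\cap\R$. Summing over the components $W$ gives
\[
\vol\{x\in[0,1]:|S^j(x)-z|\leq s^2\}\leq CNe^{-\epsilon n/N}.
\]
Apply this with $z=c_1,\dots,c_n$ and $0\leq j\leq n$. By the Borel--Cantelli lemma, for almost every $x$ and all large $n$, the discs of radius $s^2$ about $x_0,\dots,x_n$ contain none of $c_1,\dots,c_n$.

\emph{Step 3: conclusion.} For such $x$ and $i<j\leq n$, the inverse branch of $S^{j-i}$ taking $x_j$ to $x_i$ is holomorphic and uniformly bounded on a disc of radius $s^2$. Cauchy's estimate gives $|(S^i)'(x)|\leq Cs^{-2}|(S^j)'(x)|$. Therefore
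\[
J_j(u)\leq C\sqrt n\,s^{-2}|(S^j)'(x)| .
\]
On the other hand, $|(S^j)'(x)|\,J_{n-j}(R^ju)\leq J_n(u)$ by (\ref{Eqn:J}). So $K_n(u)\leq C\sqrt n\,e^{2\epsilon n}$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Logistic}]
By Lemma \ref{Lemma:Logistic} and Theorem \ref{Thm:Ordinary}(a), it remains to identify $[u^*]$. If $1<\theta^*<4$, then the orbit of an interior point stays in a compact subset of $(0,1)$. If $\theta^*=4$, then almost every point is generic for the arcsine law. In both cases the support of each limit measure meets $(0,1)$. Distinct logistic maps differ at every point of $(0,1)$, so (\ref{Eqn:Class}) gives $[u^*]=\{\theta^*\}$.
\end{proof}

\section{Additional results}

We close with an example that marks the limits of the results above. Let $g(x)=2x/\sqrt{1+3x^2}$. This map has a repelling fixed point at $0$ and attracting fixed points at $\pm1$, and for $x\neq0$ it satisfies
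\begin{equation}\label{Eqn:g}
g(x)^{-2}-1=\tfrac14(x^{-2}-1).
\end{equation}
Let $\beta:\R\to[0,1]$ be a $C^\infty$ function equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Take $\cX=[-2,4]$ and $\Theta=[-1,1]\times[-0.9,0.9]$, with the uniform prior. Define
\[
S_\theta(x)=\beta(x)g(x)+(1-\beta(x))\,\theta_1^2,\qquad Y_k=S_\theta^k(x)+\theta_2+\xi_k,
\]
where the $\xi_k$ are independent standard Gaussian variables. This is a smooth family, and (\ref{Eqn:Emission}) holds. At $\theta^*=(0,0)$ the interval $[3,4]$ is mapped to $0$. Thus $\delta_0$ is a physical measure, meaning that its generic points have positive volume. It is not an SRB measure, since $h(\delta_0)=0$ and $\Lambda(\delta_0)=\log2$.

\begin{proposition}\label{Prop:Counter}
Let $u^*=(\theta^*,x^*)$ with $x^*\in[3,4]\cup\{0\}$. Then $[u^*]=\{\theta_2=0\}$, but the ordinary posterior probability of $\{|\theta_2|<0.1\}$ tends to zero $\P_{u^*}$-almost surely.
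\end{proposition}

\begin{proof}
Every invariant measure is carried by $\{-1,0,1\}$, and $|\theta_2|<1$. This identifies $[u^*]$.

The data satisfy $Y_k=\xi_k$ for $k\geq1$. Every model orbit $(x_k)$ is bounded, and it is monotone for $k\geq1$. Summation by parts and the strong law give $\sum_{k<n}(x_k+\theta_2)Y_k=o(n)$, uniformly in $(\theta,x)$. Up to a factor independent of $(\theta,x)$, the likelihood is therefore
\[
\exp\Bigl(-\frac12\sum_{k<n}(x_k+\theta_2)^2+o(n)\Bigr).
\]

We have $|x_1|\geq\min(|x|,\theta_1^2)$, so the set $\{|x_1|<2^{-n/2}\}$ has prior mass at most $C2^{-n/4}$. Outside this set, (\ref{Eqn:g}) gives $|x_k|\geq0.9$ for $k\geq n/2+3$. Hence the integral of the likelihood over $\{|\theta_2|<0.1\}$ is at most
\[
e^{o(n)}\bigl(2^{-n/4}+e^{-0.16n}\bigr)=e^{-0.16n+o(n)}.
\]
On the set where $1\leq x\leq2$ and $\theta_2\leq-0.8$, the signal $x_k+\theta_2$ converges uniformly to a value in $[0.1,0.2]$. This set contributes at least $e^{-0.02n-o(n)}$ to the normalizing constant.
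\end{proof}

\begin{remark}[The Jeffreys factor]
One might expect Theorem \ref{Thm:Variational} to hold without the factor $J_n$, with $\Lambda-h^\nu$ in place of $-h^\nu$. The same example rules this out. Take $\Theta=\{\theta^*\}$, let $\cY$ be a point, and let $\ell=x^2$. The interval $[3,4]$ keeps $\int e^{-\ell_n}dx$ bounded away from zero. However, the minimum of $\int\ell\,d\mu+\Lambda(\mu)-h(\mu)$ over ergodic measures is $\log2$.
\end{remark}

\end{document}
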